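# A Law of Robustness without Noise for Two-Layer ReLU Networks in Lazy Regimes

Claude

*Autonomous unpublished manuscript*

## Abstract

Known laws of robustness say that interpolating noisy labels smoothly takes extra width. We show that lazy two-layer ReLU networks also need extra width when the data are infinite and noiseless. Let the inputs be Gaussian in dimension $d$, and let the teacher be a harmonic polynomial of even degree $\ell$. The neural tangent model fits it with about $d^{\ell-1}$ neurons. We prove that fitting it robustly takes $d^{\ell-1/2}$ neurons, up to logarithms. Below this width no choice of weights, adversarially trained or not, has asymptotically smaller adversarial risk than the null predictor. This is one case of a tradeoff between width, attack radius and the distance travelled by the hidden weights. The tradeoff holds for actual ReLU networks with arbitrary output weights, and we prove matching upper bounds. For the neural tangent model after one gradient step, we compute the robustness exactly by identifying the optimal attack with the ground state of a spherical spin glass.

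## 1 Introduction

Small perturbations of the input can change the predictions of an accurate neural network [22]. One explanation is that fitting noisy labels smoothly takes many more parameters than fitting them [4, 5]. This says nothing about a learner who knows the data distribution and faces a smooth target.

Dohmatob and Bietti [10] proposed to study that learner, so as to isolate the effect of the learning regime. They took Gaussian inputs, quadratic teachers and infinite data, and measured sensitivity by the Dirichlet energy. In several regimes they found that the normalized test error and the normalized energy add up to one. They also asked how the scale of initialization should be chosen for robustness.

Under such an identity the student is never more sensitive than its teacher. This leaves a basic question open. Can a learning regime force *every* accurate student to be far more sensitive than the teacher, and if so, how much width removes the problem?

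In this paper we answer the question for ReLU networks in lazy regimes. The Dirichlet energy is a first-order proxy for the effect of an attack, and we work with attacks of finite radius instead. The difference matters, because a tangent feature of a ReLU neuron jumps across a hyperplane and pointwise gradients do not see the jump.

**Main contributions.** Let $m$ be the width and $r$ the attack radius, and suppose no hidden weight moves by more than $\eta$. The governing scale is
$$\tau:=\max\{\eta,\tau_0\},\qquad \tau_0:=\max\{r/\sqrt d,\ (r^2/m)^{1/3}\}.\tag{1}$$

- Every accurate network is at least $d^{\ell-1}/(m\tau)$ times as sensitive as the teacher, up to logarithms (Theorem 1). Nothing is assumed about the algorithm or the size of the output weights.
- This bound is attained (Theorem 2). At constant radius, robust learning therefore takes width $d^{\ell-1}\min\{\sqrt d,1/\eta\}$. For $\eta>d^{-1/2}$, necessity is proved for generic teachers.
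- In the proportional regime of [10], with ReLU activation, the advantage of the neural tangent model over isotropic random features comes with adversarial perturbations of norm about $d^{-1/4}$ (Corollary 2).
- For the neural tangent model after one gradient step, robustness is asymptotically an explicit function of test error (Theorem 3).

## 2 Related work

Ghorbani et al. [13, 14] determined what linearized networks can approximate. On the sphere, degree $\ell$ takes about $d^\ell$ random features (RF) or $d^{\ell-1}$ neural tangent (NT) neurons. We find the robust counterpart of the second threshold.

The laws of robustness in [4, 5, 9, 21], and the sensitivity estimates for RF and NT interpolators in [2], concern finite noisy samples. Hou et al. [16] show that sufficiently wide, early-stopped networks in the kernel regime are minimax robust in fixed dimension. Our obstruction comes from finite width in high dimension.

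Random networks have adversarial examples [3], and Wang et al. [23] extended this to lazy training. In our normalization their perturbations have constant norm, which is the scale on which our teacher itself changes sign. They ask how robustness depends on width, dimension and distance from initialization. Theorems 1 and 2 answer this in our model. Zhu et al. [24] bound the stability of lazy and non-lazy networks under random perturbations. Allen-Zhu and Li [1] prove an $\ell_\infty$ lower bound for tangent models on a sparse coding task. To our knowledge, no earlier work locates the width at which a lazy network becomes robust on a smooth noiseless target.

Hassani and Javanmard [15] obtain exact adversarial risks for random features in a regime where the network is locally linear. In Theorem 3 it is not, and a Gaussian field with isotropic increments appears. The link between such fields and spin glasses is due to Fyodorov and Sommers [12] and Klimovsky [18]. We use the ground state formula of Chen and Sen [7] and a universality argument in the style of Carmona and Hu [6]. That different ridge functions separate at high frequencies is familiar from Eldan and Shamir [11].

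## 3 Preliminaries

### 3.1 Notations

Fix an even integer $\ell\ge2$, let $d\to\infty$, and put $L:=\log d$. Constants $c,C$ may depend on $\ell$ and on the constants in the hypotheses. We write $a\lesssim b$ for $a\le L^Cb$.

An estimate holds *with overwhelming probability* (w.o.p.) if, for each fixed $D$, it holds with probability $1-O(d^{-D})$, with constants that may depend on $D$. A quantity is *negligible* if it is $O(d^{-D})$ with $D$ as large as we wish. Norms and inner products of functions are those of $L^2(N(0,I_d))$. The standard normal density and distribution function are $\phi$ and $\Phi$.

### 3.2 Teacher model

Inputs are $x\sim N(0,I_d)$. The teacher $f_\star$ is a homogeneous harmonic polynomial of degree $\ell$ with $\|f_\star\|=1$. For $\ell=2$ this means $f_\star(x)=x^\top Bx$ with $\operatorname{tr}B=0$. We take $\ell$ even because the odd part of a ReLU network without biases is linear. Some results use the following condition.

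**Condition 1 (flat teacher).** $\max_{\|u\|=1}|f_\star(u)|\le Cd^{-(\ell-1)/2}$.

For $\ell=2$ it says that $\|B\|_{op}=O(\|B\|_F/\sqrt d)$. By Dudley's bound, a uniformly random teacher satisfies it with probability tending to one.

### 3.3 Lazy two-layer networks

Let $\sigma(t)=\max(t,0)$, and let $W$ have iid rows $w_1,\dots,w_m\sim N(0,I_d/d)$. The class $\mathcal N_\eta$ consists of the functions $f=c+\sum_{j=1}^mf_j$ in which each unit has one of the forms
$$f_j(x)=c_j^+\sigma(w_j^+\cdot x)+c_j^-\sigma(w_j^-\cdot x)\quad\text{with }\|w_j^\pm-w_j\|\le\eta,$$
$$f_j(x)=(a_j\cdot x)\,1\{w_j\cdot x>0\}.$$
The coefficients $c,c_j^\pm\in\mathbb R$ and $a_j\in\mathbb R^d$ are unrestricted.

The class $\mathcal N_0$ is the NT model [17]. It contains the RF model and the network at initialization. The class $\mathcal N_\eta$ also contains every network whose hidden weights have moved by at most $\eta$. This includes networks with a mirrored initialization, and networks from which the initial output is subtracted, as in [8].

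Throughout we assume
$$d\le m\le d^\ell,\qquad d^{-1/2}\le r\le1,\qquad 0\le\eta\le L^{-3}.$$
In particular $1/d\le\tau\le L^{-3}$ and $m\tau\ge1$.

### 3.4 Metrics for test error and robustness

Put $\Delta_f(x):=\sup_{\|\delta\|\le r}|f(x+\delta)-f(x)|$ and $R_r(f):=\mathbb E\Delta_f(x)^2$. Then $\sqrt{R_r}$ is a seminorm, and $R_r(f_\star)$ is of order $r^2$ (Appendix A). Define
$$\varepsilon_{\rm test}(f):=\|f-f_\star\|^2,\qquad \varepsilon_{\rm rob}(f):=\frac{R_r(f)}{R_r(f_\star)},\qquad \varepsilon_{\rm adv}(f):=\mathbb E\sup_{\|\delta\|\le r}\big(f(x+\delta)-f_\star(x)\big)^2.$$
For a fixed smooth $f$, letting $r\to0$ turns $\varepsilon_{\rm rob}$ into the normalized Dirichlet energy of [10]. The null predictor has $\varepsilon_{\rm test}=\varepsilon_{\rm adv}=1$.

## 4 Results for lazy networks with arbitrary weights

**Theorem 1.** *Suppose that $\eta\le d^{-1/2}$ or that Condition 1 holds. With probability tending to one over $W$, every $f\in\mathcal N_\eta$ satisfies*
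$$\langle f,f_\star\rangle^2\lesssim\frac{m\tau}{d^{\ell-1}}\,\varepsilon_{\rm rob}(f).$$
*In particular,*
$$\varepsilon_{\rm rob}(f)\gtrsim\frac{d^{\ell-1}}{m\tau}\Big(1-\sqrt{\varepsilon_{\rm test}(f)}\Big)_+^2 .$$

**Theorem 2.** *For every teacher, with probability tending to one there is $f\in\mathcal N_\eta$ such that*
$$\varepsilon_{\rm test}(f)\lesssim\frac{d^{\ell-1}}m,\qquad \frac{R_r(f-f_\star)}{R_r(f_\star)}\lesssim\frac{d^{\ell-1}}{m\tau}.$$

The proofs are in Appendices B and C.

**Tradeoff between approximation and robustness.** About $m\tau$ neurons have a pre-activation within $\tau$ of zero. Accuracy requires $d^{\ell-1}$ neurons in total, whereas robustness requires $d^{\ell-1}$ neurons *near their threshold*.

Each term in (1) has a simple meaning. A drift $\eta$ spreads a jump over a ramp of width $\eta$. A perturbation of norm $r$ moves a typical pre-activation by $r/\sqrt d$. Finally, moving $m\tau$ chosen pre-activations by $\tau$ each costs about $\tau\sqrt{m\tau}$, which equals $r$ when $\tau=(r^2/m)^{1/3}$.

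**Corollary 1.** *Fix $r\in(0,1]$ and let $\eta\le d^{-1/2}$. For a suitable $C$, the following hold with probability tending to one.*

*(A) If $m\le d^{\ell-1/2}L^{-C}$, then $\inf_{\mathcal N_\eta}\varepsilon_{\rm adv}=1-o(1)$.*

*(B) If $m\ge d^{\ell-1/2}L^{C}$, then $\inf_{\mathcal N_\eta}\varepsilon_{\rm adv}\le\varepsilon_{\rm adv}(f_\star)+o(1)=O(r^2)$.*

*Proof.* (A) If $\varepsilon_{\rm adv}(f)\le1$, then $R_r(f)\le4$, so Theorem 1 gives $\langle f,f_\star\rangle=o(1)$. Hence $\varepsilon_{\rm adv}(f)\ge\varepsilon_{\rm test}(f)\ge1-o(1)$.

(B) Apply Theorem 2 and the inequality $\varepsilon_{\rm adv}(f)^{1/2}\le\varepsilon_{\rm test}(f)^{1/2}+R_r(f-f_\star)^{1/2}+R_r(f_\star)^{1/2}$. ∎

**Quadratic teachers in the proportional regime.** Consider the teacher $g_\star(x)=x^\top Bx-\operatorname{tr}B$ of [10], scaled to unit norm, and put $\beta_B:=(\operatorname{tr}B)^2/(d\|B\|_F^2)$. The value $1-\beta_B$ is the test error of isotropic random features in the proportional regime with $m/d$ large [13].

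**Corollary 2.** *Fix $c>0$. Let $m=O(d)$, $\eta\le d^{-1/2}$ and $r\ge d^{-1/4}$. With probability tending to one, every $f\in\mathcal N_\eta$ with $\|f-g_\star\|^2\le1-\beta_B-c$ has $R_r(f)\gtrsim(rd^{1/4})^{4/3}$.*

*Proof.* Let $f_\star$ be the normalized traceless part of $g_\star$. Then $\langle g_\star,f_\star\rangle=\sqrt{1-\beta_B}$, so $\langle f,f_\star\rangle\ge c/2$. Apply Theorem 1 with $\tau=O((r^2/d)^{1/3})$. ∎

**The scale of initialization.** Put $\epsilon:=d^{\ell-1}/m$. For $\eta>\tau_0$, the network built for Theorem 2 is an ordinary ReLU network with mirrored initialization. Its output weights are $\pm\alpha/\sqrt m$, where $\alpha=\sqrt\epsilon/\eta$ up to logarithms.

Suppose the teacher is flat and $\epsilon$ is small, and ignore logarithms. Then this network is as robust as the teacher when $\alpha\ll\epsilon^{-1/2}$. When $\alpha\gg\epsilon^{-1/2}$, its $\varepsilon_{\rm rob}$ is of order $\alpha\sqrt\epsilon$. The bound on its test error is the same in both cases.

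## 5 Exact asymptotics in the neural tangent regime

Start the NT model at zero and take one gradient step on the test error. The result is
$$f_{\rm GD}(y)=\gamma\sum_{j=1}^m\mathbb E_x\big[f_\star(x)\,(x\cdot y)\,1\{w_j\cdot x>0\}\big]\,1\{w_j\cdot y>0\}.$$
There is a unique deterministic step size $\gamma$ for which $\mathbb E_Wf_{\rm GD}=f_\star$ on the sphere of radius $\sqrt d$ (Appendix D.2), and we use it. With $\mathrm{He}_k$ the Hermite polynomials and $G\sim N(0,1)$, put
$$\lambda:=\mathbb E[\sigma(G)\mathrm{He}_\ell(G)]=\frac{\mathrm{He}_{\ell-2}(0)}{\sqrt{2\pi}}\ne0,\qquad\bar\varepsilon:=\frac{d^{\ell-1}}{2\ell\lambda^2m}.$$

**Theorem 3.** *Assume Condition 1, and let $d^{3/2+c}/r\le m=o(d^\ell)$ for a fixed $c>0$.*

*(A) $\mathbb E_W\,\varepsilon_{\rm test}(f_{\rm GD})=(1+o(1))\,\bar\varepsilon$.*

*(B) The sensitivity of the residual is*
$$R_r(f_{\rm GD}-f_\star)=\Big(\frac{3\sqrt6}{\pi}+o_{\mathbb P}(1)\Big)\,r\sqrt d\;\bar\varepsilon .$$

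*(C) The robustness of the model is*
$$\varepsilon_{\rm rob}(f_{\rm GD})=(1+o_{\mathbb P}(1))\frac{(1+3u)^2}{1-3u},$$
*where $u\in(0,1/3)$ is the unique solution of*
$$\frac{1-3u}{u^{3/2}}=\frac{2\sqrt2\,\pi\ell\,r}{\bar\varepsilon\sqrt d}.$$

Thus an adversary amplifies the test error by the factor $(3\sqrt6/\pi)\,r\sqrt d$, whatever the degree and whichever flat teacher is used. For $\ell\ge4$, part (C) describes the whole transition at $m\asymp d^{\ell-1/2}/r$, provided $r\sqrt d\to\infty$. For $\ell=2$ the hypotheses cover only the robust side of the transition. The proof is in Appendix D.

## 6 Concluding remarks

Laziness alone produces a polynomial gap between the width needed for accuracy and the width needed for robustness. Infinite data and adversarial training do not close the gap, but moving the hidden weights does.

Theorems 1 and 2 match only up to logarithms. The network of Theorem 2 is a construction, and the constants of Theorem 3 belong to one particular estimator. The exact optimum over all NT weights, and the extension to deep networks, remain open.

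## References

1. Z. Allen-Zhu, Y. Li. Feature purification: how adversarial training performs robust deep learning. arXiv:2005.10190.
2. S. Bombari, S. Kiyani, M. Mondelli. Beyond the universal law of robustness: sharper laws for random features and neural tangent kernels. arXiv:2302.01629.
3. S. Bubeck, Y. Cherapanamjeri, G. Gidel, R. Tachet des Combes. A single gradient step finds adversarial examples on random two-layers neural networks. NeurIPS, 2021.
4. S. Bubeck, Y. Li, D. Nagaraj. A law of robustness for two-layers neural networks. arXiv:2009.14444.
5. S. Bubeck, M. Sellke. A universal law of robustness via isoperimetry. NeurIPS, 2021.
6. P. Carmona, Y. Hu. Universality in Sherrington–Kirkpatrick's spin glass model. Ann. Inst. H. Poincaré Probab. Statist., 2006.
7. W.-K. Chen, A. Sen. Parisi formula, disorder chaos and fluctuation for the ground state energy in the spherical mixed $p$-spin models. Comm. Math. Phys. 350, 2017.
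8. L. Chizat, E. Oyallon, F. Bach. On lazy training in differentiable programming. NeurIPS, 2019.
9. E. Dohmatob. Fundamental tradeoffs between memorization and robustness in random features and neural tangent regimes. arXiv:2106.02630.
10. E. Dohmatob, A. Bietti. On the (non-)robustness of two-layer neural networks in different learning regimes. arXiv:2203.11864.
11. R. Eldan, O. Shamir. The power of depth for feedforward neural networks. COLT, 2016.
12. Y. Fyodorov, H.-J. Sommers. Classical particle in a box with random potential: exploiting rotational symmetry of replicated Hamiltonian. Nuclear Phys. B, 2007.
13. B. Ghorbani, S. Mei, T. Misiakiewicz, A. Montanari. Limitations of lazy training of two-layers neural network. NeurIPS, 2019.
14. B. Ghorbani, S. Mei, T. Misiakiewicz, A. Montanari. Linearized two-layers neural networks in high dimension. Ann. Statist., 2021.
15. H. Hassani, A. Javanmard. The curse of overparametrization in adversarial training. arXiv:2201.05149.
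16. Y. Hou, J. Peng, Y. Yang. Adversarial robustness of NTK neural networks. arXiv:2604.25965.
17. A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. NeurIPS, 2018.
18. A. Klimovsky. High-dimensional Gaussian fields with isotropic increments seen through spin glasses. arXiv:1108.5300.
19. M. Ledoux, M. Talagrand. *Probability in Banach Spaces.* Springer, 1991.
20. R. O'Donnell. *Analysis of Boolean Functions.* Cambridge University Press, 2014.
21. Y. Shmalo. A law of robustness for two-layer neural networks with arbitrary weights. arXiv:2607.07778.
22. C. Szegedy et al. Intriguing properties of neural networks. arXiv:1312.6199.
23. Y. Wang, E. Ullah, P. Mianjy, R. Arora. Adversarial robustness is at odds with lazy training. NeurIPS, 2022.
24. Z. Zhu, F. Liu, G. Chrysos, V. Cevher. Robustness in deep learning: the good (width), the bad (depth), and the ugly (initialization). arXiv:2209.07263.

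# Appendix

The random variables whose expectations we estimate have moments of each fixed order bounded by a power of $d$. In Appendix B this holds after dividing by the total weight $Q$. By Cauchy–Schwarz, events of negligible probability can therefore be discarded.

## A Technical lemmas

**Harmonic polynomials.** Let $g\sim N(0,I_d)$. By hypercontractivity [20], a polynomial $P$ of degree $k$ satisfies $\|P\|_{L^n}\le n^{k/2}\|P\|_{L^2}$ and $\|P\|_{L^2}\le C_k\|P\|_{L^1}$. Hence $|P(g)|\le CL^{k/2}\|P\|_{L^1}$ w.o.p.

If $P$ is homogeneous and harmonic, it lies in the $k$th Wiener chaos, so $\mathbb E[P(g)\mid u\cdot g]=P(u)\mathrm{He}_k(u\cdot g)$ for unit $u$. For the same reason $\mathbb E\|\nabla^nf_\star(g)\|_F^2=\ell!/(\ell-n)!$. Put
$$c_0:=\frac{d^{(\ell-1)/2}}{\ell\lambda},\qquad\bar f(y):=f_\star(y)\Big(\frac{\sqrt d}{\|y\|}\Big)^{\ell-1},\qquad\Sigma:=\mathbb E[\nabla f_\star(g)\nabla f_\star(g)^\top],$$
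so that $\operatorname{tr}\Sigma=\ell$. Taking $P=f_\star$ and $P=y\cdot\nabla f_\star$ gives
$$H(y):=\mathbb E[f_\star(g)\sigma(y\cdot g)]=\frac{\lambda f_\star(y)}{\|y\|^{\ell-1}},\qquad\mathbb E\big[(y\cdot\nabla f_\star(g))1\{y\cdot g>0\}\big]=\ell H(y)=\frac{\bar f(y)}{c_0}.\tag{2}$$

Bernstein's inequality $|P'(0)|\le k\max_{[-1,1]}|P|$ and Taylor's formula give
$$\frac r\ell\|\nabla f_\star(x)\|\le\Delta_{f_\star}(x)\le\sum_{n=1}^\ell r^n\|\nabla^nf_\star(x)\|_F .$$
So $cr^2\le R_r(f_\star)\le Cr^2$. We also have
$$\|\bar f-f_\star\|^2=O(1/d),\qquad R_r(\bar f-f_\star)\lesssim r^2/d.\tag{3}$$
The first bound follows by integrating in polar coordinates. For the second, note that w.o.p. on the ball $\|y-x\|\le r$, both $f_\star$ and $\nabla f_\star$ are $\lesssim1$, while $(\sqrt d/\|y\|)^{\ell-1}-1$ and its gradient are $\lesssim d^{-1/2}$.

**Lemma 1.** *For each $N\ge2$ there is an odd signed measure $\kappa$ on $[-1,1]$, of total variation at most $N$, such that every smooth $G$ satisfies*
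$$\Big|G'(0)-\int G\,d\kappa\Big|\le\frac N{N!}\max_{[-1,1]}|G^{(N)}|.$$

*Proof.* By Bernstein's inequality and the Hahn–Banach theorem, a measure of total variation at most $N$ represents $P\mapsto P'(0)$ on polynomials of degree less than $N$. Its odd part represents the same functional. Apply this to the Taylor polynomial of $G$. ∎

We always take $N=\lceil L\rceil$, so that $1/\sqrt{N!}$ is negligible.

## B Proof of Theorem 1

### B.1 A normal form

With probability tending to one,
$$|w_i\cdot w_j-1\{i=j\}|\le C\sqrt{L/d}\ \text{ for all }i,j,\qquad\|W\|_{op}^2\le Cm/d.$$
Fix such a $W$ and any $f\in\mathcal N_\eta$. The offset affects neither side of the first inequality of Theorem 1, so we set it to zero.

Let $u_j$ be the unit bisector of the directions of $w_j^\pm$. These directions are then those of $u_j\pm t_je_j$, where $e_j\perp u_j$ is a unit vector and $0\le t_j\le C\eta$. With $s_j=u_j\cdot x$ and $z_j=e_j\cdot x$, we can write
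$$f_j=p_jK_{t_j}(s_j,z_j)+q_jJ_{t_j}(s_j,z_j),$$
where
$$K_t(s,z):=\frac{\sigma(s+tz)+\sigma(s-tz)}2,\qquad J_t(s,z):=\frac12\int_{-1}^1z\,1\{s+\theta tz>0\}\,d\theta .$$
Indeed, $2tJ_t=\sigma(s+tz)-\sigma(s-tz)$. A tangent unit has the same form, with $t_j=0$, $u_j=w_j/\|w_j\|$ and $a_j=p_ju_j+q_je_j$.

In all cases $u_j$ is within $C\eta$ of $w_j/\|w_j\|$, so $|u_i\cdot u_j|\le CL^{-3}$ for $i\ne j$. Put $Q:=\sum_j(|p_j|+|q_j|)$ and $E_j:=\operatorname{span}(u_j,e_j)$. Each $f_j$ is an average of *atoms* $(a\cdot x)1\{v\cdot x>0\}$ with
$$a,v\in E_j,\qquad\|v\|=1,\qquad\|v-u_j\|\le C\eta,\qquad\|a\|\le C(|p_j|+|q_j|).$$

The main step is the following estimate. It shows that different neurons cannot hide each other's jumps and kinks from an adversary.

**Proposition 1.** *If $L\tau\le h\le L^{-2}$, then*
$$\sum_j\big(|q_j|+h|p_j|\big)\le CL^4\,\frac{\sqrt{mh}}r\ \mathbb E\Delta_f(x).$$

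### B.2 High-frequency test functions

Fix a smooth probability density $\nu$ supported in $[1,2]$. Define the Schwartz functions $\psi(s)=\int\cos(\omega s)\nu(\omega)d\omega$ and $\chi(s)=\int\sin(\omega s)\nu(\omega)d\omega$. Then $\psi(0)=1$ and $\int_0^\infty\chi=\int\omega^{-1}\nu(\omega)d\omega\ge1/2$. Put
$$X_j(x):=\operatorname{sgn}(q_j)\,z_j\psi(s_j/h)+\operatorname{sgn}(p_j)\,\chi(s_j/h),\qquad S(x):=\{j:|s_j|\le h\}.$$
Although $m$ may be much larger than $d$, the $X_j$ have moments like those of independent variables, as the terms of a lacunary series do.

**Lemma 2.** *Let $v_1,\dots,v_m$ be fixed vectors in a Euclidean space, and put $M:=(h\sum_j\|v_j\|^2)^{1/2}+\max_j\|v_j\|$. Then w.o.p. over $x$,*
$$\Big\|\sum_jX_jv_j\Big\|\le CL^{3/2}M,\qquad|S(x)|\le CLmh .$$

*Proof.* Let $n=2\lceil DL\rceil$. We have
$$\mathbb E\Big\|\sum_jX_jv_j\Big\|^n\le\sum_{j_1,\dots,j_n}|\mathbb EX_{j_1}\cdots X_{j_n}|\prod_i\|v_{j_i}\|.$$
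Let $I$ be the set of distinct indices in a tuple. Since $nL^{-3}\to0$, the Gram matrix of $(u_j)_{j\in I}$ has spectrum in $[1/2,2]$.

Suppose first that some index occurs exactly once. Then $X_{j_1}\cdots X_{j_n}$ is a mixture, of total variation at most $2^n$, of functions $P(x)e^{ik\cdot x}$. Here $P$ is a product of at most $n$ unit linear forms, and $1/(\sqrt2h)\le\|k\|\le2n/h$. The identity
$$\mathbb E[P(x)e^{ik\cdot x}]=e^{-\|k\|^2/2}\,\mathbb EP(x+ik)$$
shows that all such tuples together contribute at most $(Cnm/h)^ne^{-1/(4h^2)}M^n$. This is at most $M^n$, because $n\log(Cnm/h)=O(L^2)$ and $h^{-2}\ge L^4$.

For the other tuples, use $|X_j|\le C(1+|z_j|)/(1+s_j^2/h^2)$. Let $\rho$ be the norm of the projection of $x$ onto $\operatorname{span}(u_j:j\in I)$. The density of $(s_j)_{j\in I}$ is at most $e^{-\rho^2/2}$. Given these coordinates, Hölder's inequality bounds the mean of $\prod_i(1+|z_{j_i}|)$ by $(C(\sqrt n+\rho))^n$. Since $(\sqrt n+\rho)^ne^{-\rho^2/2}\le(C\sqrt n)^n$, integration gives
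$$\mathbb E|X_{j_1}\cdots X_{j_n}|\le(C\sqrt n)^nh^{|I|}.$$
Group these tuples by the partition of $\{1,\dots,n\}$ that they induce. There are at most $n^n$ partitions, and a block of size $i\ge2$ contributes $h\sum_j\|v_j\|^i\le M^i$. So the $n$th moment is at most $(Cn^{3/2}M)^n$.

The same density bound, with $mh\ge1$, gives $\mathbb E|S|^n\le(Cnmh)^n$. Both claims follow from Markov's inequality. ∎

### B.3 Proof of Proposition 1

Put
$$k:=\min(d,mh),\qquad\varsigma:=\frac r{L\sqrt k},\qquad b:=\frac r{L^3\sqrt{mh}},\qquad V(x):=b\sum_jX_j(x)w_j .$$
The definition (1) gives $r/\sqrt k\le\tau$, and hence $\varsigma\le h/L^2$.

Let $\zeta\sim N(0,\varsigma^2I_d)$, $F_j(y):=\mathbb Ef_j(y+\zeta)$ and $F:=\sum_jF_j$. This smoothing turns an atom into
$$(a\cdot y)\,\Phi(v\cdot y/\varsigma)+\varsigma\,(a\cdot v)\,\phi(v\cdot y/\varsigma).\tag{4}$$
We bound $\mathbb E[V\cdot\nabla F]$ from below and from above.

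*Step 1: off-diagonal terms.* Let $i\ne j$. By (4), $w_j\cdot\nabla F_i$ is a mixture of terms of the form (affine function) × (function of $v\cdot x$ bounded by $C/\varsigma$). The component of $u_j$ orthogonal to $v$ has norm at least $1/2$.

Condition on $v\cdot x$ and apply the Fourier identity from Lemma 2. This produces a factor $e^{-1/(8h^2)}$, and all other factors are polynomial in $d$. So the terms $\mathbb E[X_j\,w_j\cdot\nabla F_i]$ with $i\neq j$ sum to a negligible multiple of $Q$.

*Step 2: diagonal terms.* Drop the index $j$. Let $s,z,s',z'$ be independent standard normals, and put $Z_\theta:=\varsigma s'+\theta t(z+\varsigma z')$. Then $Z_\theta/h\to0$ in $L^2$, uniformly in $|\theta|\le1$ and in $j$.

Write $\tilde K,\tilde J$ for the smoothed profiles. Integrating over $s$ first gives
$$\mathbb E[z\psi(s/h)\,\partial_s\tilde J]=\frac12\int_{-1}^1\mathbb E\big[z(z+\varsigma z')\psi(Z_\theta/h)\phi(Z_\theta)\big]d\theta=\phi(0)+o(1),$$
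$$\mathbb E[\chi(s/h)\,\partial_s\tilde K]=h\,\mathbb E\int_{-Z_1/h}^\infty\chi(v)\phi(hv)\,dv=h\Big(\phi(0)\int_0^\infty\chi+o(1)\Big).$$
The two mixed terms vanish, since $\tilde K$ is even in $z$ and $\tilde J$ is odd in $z$.

Moreover $w_j\cdot u_j=1+o(1)$, $|w_j\cdot e_j|\le C\eta$, $|\partial_zF_j|\le|p_j|+|q_j|$ and $\mathbb E|X_j|\le Ch$. It follows that $\mathbb E[X_j\,w_j\cdot\nabla F_j]\ge c(|q_j|+h|p_j|)$. Together with Step 1,
$$\mathbb E[V\cdot\nabla F]\ge cb\sum_j\big(|q_j|+h|p_j|\big).\tag{5}$$

*Step 3: the perturbation is short and spread out.* Apply Lemma 2 with $v_j=w_j$. Apply it also with $v_j=w_j\cdot u_i$ and with $v_j=w_j\cdot e_i$; in these cases $M\le C(\sqrt{hm/d}+1)$. We obtain that w.o.p.
$$\|V\|\le r/2,\qquad\|\operatorname{proj}_{E_i}V\|\le\varsigma\ \text{ for all }i,\qquad|S|\le CLmh .$$
Also w.o.p. $\|x\|\le2\sqrt d$ and $\max_j|z_j|\le C\sqrt L$. Fix an $x$ with all these properties.

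*Step 4: the smoothing can be done inside the attack ball.* The noise $\zeta$ may be much longer than $r$, but only part of it matters. Let $P$ be the orthogonal projection onto $\sum_{j\in S}E_j$. Its rank is at most $CLk$, so $\|P\zeta\|\le Cr/\sqrt L$ w.o.p.

Let $y=x+\theta V$ with $|\theta|\le1$. If $j\in S$, then $f_j(y+\zeta)=f_j(y+P\zeta)$.

If $j\notin S$, each atom of $f_j$ has $|v\cdot y|\ge h/2$, because $\eta\sqrt L+\varsigma=o(h)$. Both $v\cdot\zeta$ and $v\cdot P\zeta$ are Gaussian with standard deviation at most $h/L^2$. So, except with probability $O(e^{-L^4/8})$, the atom agrees with one fixed linear function at $y$, $y+\zeta$ and $y+P\zeta$. Both noises are centered, so the two averages of the atom agree up to a negligible error.

Hence $F(y)=\mathbb Ef(y+P\zeta)$ up to a negligible multiple of $Q$. With the same kind of error,
$$|F(x+\theta V)-f(x)|\le\Delta_f(x)\qquad\text{for all }|\theta|\le1.$$

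*Step 5: from values to the derivative.* Put $G(\theta):=F(x+\theta V)-f(x)$. Every atom has $|v\cdot V|\le\varsigma$, and $\sup|\phi^{(n)}|\le\sqrt{n!}$. So (4) gives $|G^{(N)}|\le CQN\sqrt{d\,N!}$ on $[-1,1]$.

By Lemma 1 and Step 4, $V\cdot\nabla F(x)=G'(0)$ is at most $N\Delta_f(x)$ plus a negligible multiple of $Q$. Take expectations and compare with (5). The errors are absorbed by the right side of (5), because $bh\ge d^{-C}$. ∎

### B.4 End of the proof

By hypercontractivity and homogeneity, with probability tending to one,
$$\|\nabla^nf_\star(w_j/\|w_j\|)\|_F\lesssim d^{-(\ell-n)/2}\qquad\text{for all }j\text{ and }0\le n\le\ell.$$
Consequently $\|\nabla H\|\lesssim d^{-(\ell-1)/2}$ within distance $C\eta$ of each $w_j/\|w_j\|$. For $\eta\le d^{-1/2}$ this follows from Taylor's formula. Under Condition 1 it holds everywhere, by polarization. On the same neighbourhoods,
$$|H|\lesssim(d^{-1/2}+\eta)\,d^{-(\ell-1)/2}\le2\sqrt\tau\,d^{-(\ell-1)/2}.$$

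The correlation of $K_{t_j}$ with $f_\star$ is the average of $H(u_j\pm t_je_j)$. That of $J_{t_j}$ is the average over $\theta$ of $e_j\cdot\nabla H(u_j+\theta t_je_j)$. Therefore
$$|\langle f,f_\star\rangle|\lesssim d^{-(\ell-1)/2}\Big(\sum_j|q_j|+\sqrt\tau\sum_j|p_j|\Big)\lesssim\sqrt{\frac{m\tau}{d^{\ell-1}}}\ \frac{\mathbb E\Delta_f}r .$$
The last step uses Proposition 1 with $h=L\tau$ for the first sum and with $h=L^{-2}$ for the second.

Squaring and using $R_r(f_\star)\le Cr^2$ proves the first claim. The second follows from $\langle f,f_\star\rangle\ge1-\|f-f_\star\|$. ∎

## C Proof of Theorem 2

**Lemma 3.** *Let $(w_j,a_j)$ be iid pairs with $w_j\sim N(0,I_d/d)$ and $(\mathbb E\|a_j\|^n)^{1/n}\le(nL)^C$ for all $n\ge2$. Consider either of the following cases:*

*(a) $A_j(y)=(a_j\cdot y)1\{w_j\cdot y>0\}$ and $\tau=\tau_0$;*

*(b) $A_j(y)=[\sigma((w_j+\tau a_j)\cdot y)-\sigma((w_j-\tau a_j)\cdot y)]/(2\tau)$.*

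*Then $Z:=\sum_j(A_j-\mathbb EA_j)$ satisfies $\mathbb E\|Z\|^2\lesssim m$ and $\mathbb ER_r(Z)\lesssim mr^2/\tau$.*

*Proof.* The first bound follows from $|A_j(y)|\le|a_j\cdot y|$. For the second, symmetrization lets us replace $Z$ by $\sum_j\epsilon_jA_j$, with independent random signs $\epsilon_j$.

For a suitable power $\Lambda\ge L$ of $L$, the following hold w.o.p. over $x$ and the pairs:

- $|a_j\cdot x|+\|a_j\|\le\Lambda$ for all $j$.
- The set $S:=\{j:|w_j\cdot x|\le2\Lambda\tau\}$ has size $\lesssim m\tau$.
- For all $n$, every submatrix of $n$ rows of $W$ has squared operator norm at most $C(1+nL/d)$.

Condition on $x$ and the pairs, assuming these properties.

*Neurons outside $S$.* For these, $A_j(x+\delta)=(a_j\cdot(x+\delta))1\{w_j\cdot x>0\}$ unless $|w_j\cdot\delta|>\Lambda\tau$. The linear expressions contribute $\lesssim mr^2$ to the mean squared supremum.

For any $\|\delta\|\le r$, the number $n$ of exceptions satisfies
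$$n\Lambda^2\tau^2\le Cr^2(1+nL/d)\le Cr^2+CnL\tau^2 .$$
So $n\le r^2/\tau^2\le r\sqrt{m/\tau}$, where we used $m\tau^3\ge r^2$. Each exception changes the sum by at most $2\Lambda$.

*Neurons in $S$, case (b).* Apply the contraction principle [19, Theorem 4.12] to each of the two ReLU terms. It bounds the mean squared supremum by
$$\frac{Cr^2}{\tau^2}\sum_{j\in S}(\|w_j\|+\tau\|a_j\|)^2\lesssim\frac{mr^2}\tau.$$

*Neurons in $S$, case (a).* The vectors $(A_j(x+\delta)-A_j(x))_{j\in S}$ have entries bounded by $2\Lambda$. There are at most $(m+1)^d$ activation patterns, and on each pattern the vector is affine in $\delta$. So these vectors have a $1/m$-net in $\ell_\infty$ of size $e^{CdL}$.

The sub-Gaussian maximal inequality and the trivial bound show that the mean squared supremum is $\lesssim m\tau\min(d,m\tau)$. For $\tau=\tau_0$ this equals $mr^2/\tau$. ∎

**The case $\eta\le\tau_0$.** Use case (a) with $a_j=\nabla f_\star(\sqrt d\,w_j)$, and let $f=(c_0/m)\sum_jA_j$. By (2), $\mathbb Ef=\bar f$. The theorem follows from Lemma 3, (3) and Markov's inequality, since $1/d\le d^{\ell-1}/m$.

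**The case $\eta>\tau_0$.** Now $\tau=\eta$. Write $w_j=(g_j+g_j')/\sqrt{2d}$ with $g_j,g_j'$ independent standard Gaussian vectors. Put $\eta':=\eta L^{-\ell-1}$ and
$$G_y(\theta):=\mathbb E\,\sigma\big((w_1+\theta\eta'\nabla f_\star(g_1))\cdot y\big).$$
Harmonicity gives $\mathbb E[\nabla f_\star(g_1)\mid w_1]=2^{-(\ell-1)/2}\nabla f_\star(\sqrt d\,w_1)$. By (2),
$$G_y'(0)=2^{-(\ell-1)/2}\eta'\,\bar f(y)/c_0.$$

W.o.p. over $x$, every $y$ with $\|y-x\|\le r$ has $\|y\|^2\ge d/2$ and $y^\top\Sigma y\le CL$. For such $y$, averaging over $g_1'$ convolves $\sigma$ with a Gaussian of standard deviation at least $1/2$. By hypercontractivity,
$$|G_y^{(N)}|\le\sqrt{N!}\,\big(2\eta'N^{(\ell-1)/2}(y^\top\Sigma y)^{1/2}\big)^N\le\sqrt{N!}.$$
So $\int G_y\,d\kappa-G_y'(0)$ is negligible, by Lemma 1.

Let $\kappa^+$ be the positive part of $\kappa$, and let $\kappa_0\in[1/2,N]$ be its mass. Draw iid $\theta_j\sim\kappa^+/\kappa_0$, and use case (b) with $a_j=\theta_jL^{-\ell-1}\nabla f_\star(g_j)$. Since $\kappa$ is odd, $\mathbb EA_j(y)=(2\eta\kappa_0)^{-1}\int G_y\,d\kappa$. Define
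$$f:=\frac{2^{(\ell+1)/2}\kappa_0L^{\ell+1}c_0}m\sum_jA_j .$$
Its mean is $\bar f$, up to an error that is negligible uniformly on the ball around $x$, w.o.p.

With probability tending to one, $\|a_j\|\le1$ for all $j$, so that $f\in\mathcal N_\eta$. We conclude as in the first case. ∎

## D Proof of Theorem 3

### D.1 The maximum of Lévy's Brownian motion

Let $\mathsf B$ be the centered Gaussian field on $\mathbb R^d$ with $\mathsf B(0)=0$ and $\mathbb E(\mathsf B(v)-\mathsf B(v'))^2=\|v-v'\|$. For $\mu\ge0$, define $u\in(0,1/3]$ and $\mathcal E(\mu)>0$ by
$$\mu^2=\frac{1-3u}{2^{5/2}u^{3/2}},\qquad\mathcal E(\mu)^2=\frac{(1+3u)^2}{2^{5/2}u^{3/2}}.\tag{6}$$
In particular $\mathcal E(0)^2=\sqrt{27/2}$.

**Lemma 4.** $\displaystyle d^{-1/2}\,\mathbb E\sup_{\|v\|\le1}\big(\mathsf B(v)+\mu\sqrt d\,v_1\big)\to\mathcal E(\mu)$.

*Proof.* We use Theorem 1 of Chen and Sen [7] in the following form. Let $X$ be a centered Gaussian field on the unit sphere with covariance $\xi_n(v\cdot v')$, where $\xi_n(q)=\sum_{p=2}^nb_pq^p$ and $b_p>0$. Then
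$$\frac1{\sqrt d}\,\mathbb E\max_{\|v\|=1}\big(X(v)+\tilde\mu\sqrt d\,v_1\big)\to\frac12\inf_\varphi\Big[\tilde\mu^2\varphi(0)+\int_0^1\Big(\xi_n''\varphi+\frac1\varphi\Big)\Big].\tag{7}$$
The infimum is over continuous, positive, nonincreasing, concave $\varphi$ on $[0,1]$. The evaluation below follows the pattern of their Proposition 2, with a truncation because our covariance is singular at $q=1$.

The map $v\mapsto(v,\sqrt{1-\|v\|^2})$ does not decrease distances. By the Sudakov–Fernique inequality, the expected supremum over the ball lies between those over the unit spheres of $\mathbb R^d$ and $\mathbb R^{d+1}$. So it suffices to treat the sphere.

On the sphere, $\mathsf B$ has the same increments as the field with covariance
$$\xi(q)=\frac{1-\sqrt{1-q}}{\sqrt2}=\sum_{p\ge1}b_pq^p,\qquad b_p>0.$$
The terms $p>n$ form a field whose squared increments are at most $\min(\|v-v'\|,4\sum_{p>n}b_p)$. By Dudley's bound, removing them changes the normalized supremum by an amount that vanishes as $n\to\infty$, uniformly in $d$. The term $p=1$ is an independent linear field. By rotation invariance, its effect is to replace $\mu^2$ by $\tilde\mu^2=\mu^2+\xi'(0)$.

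Put $q_0=1-u$ and $\omega(q)=\xi''(\max(q,q_0))$. We have $\xi''(q)=2^{-5/2}(1-q)^{-3/2}$, and (6) says that $q_0\xi''(q_0)-\xi'(q_0)=\mu^2$. Equivalently, the nonnegative function $\omega-\xi''$ has integral $\tilde\mu^2$.

For nonincreasing $\varphi$ it follows that $\tilde\mu^2\varphi(0)\ge\int(\omega-\xi'')\varphi$. By the arithmetic–geometric mean inequality, the right side of (7) is at least $\int(\xi_n''+\omega-\xi'')^{1/2}$. This increases to $\int\sqrt\omega$ as $n\to\infty$.

Conversely, $\omega^{-1/2}$ is concave and nonincreasing. Taking $\varphi=\omega^{-1/2}+\epsilon$ and letting $\epsilon\to0$ shows that the right side of (7) is at most $\int\sqrt\omega$. Finally,
$$\int_0^1\sqrt\omega=2^{-5/4}\big((1-u)u^{-3/4}+4u^{1/4}\big)=\mathcal E(\mu).\qquad∎$$

### D.2 Test error and reduction to a random field

The hypotheses of Theorem 3 give $\tau:=\tau_0=r/\sqrt d$ and $m\tau\ge d^{1+c}$. Put $g_j=\sqrt d\,w_j$, $\hat g_j=g_j/\|g_j\|$ and $M_k=\mathbb E\|g_1\|^k$. The $j$th coefficient vector of $f_{\rm GD}$ is
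$$\gamma\nabla H(w_j)=\gamma\lambda\big[\nabla f_\star(\hat g_j)-(\ell-1)f_\star(\hat g_j)\hat g_j\big].$$
By (2) and the independence of $\|g_j\|$ and $\hat g_j$,
$$\mathbb E_Wf_{\rm GD}=m\gamma\lambda\Big(\frac\ell{M_{\ell-1}}-\frac{\ell-1}{M_{\ell+1}}\Big)H .$$
Our step size therefore gives $\mathbb E_Wf_{\rm GD}=\bar f$, and $m\gamma\lambda=c_0d^{(\ell-1)/2}(1+O(1/d))$.

The coefficient vectors are thus $(c_0/m)(\nabla f_\star(g_j)+d^{-1/2}a_j')$, where $a_j'$ satisfies the moment condition of Lemma 3. Since $\mathbb E_x[(a\cdot x)^21\{w\cdot x>0\}]=\|a\|^2/2$, we get
$$\mathbb E\|f_{\rm GD}-\bar f\|^2=(1+o(1))\frac{\ell c_0^2}{2m}=(1+o(1))\,\bar\varepsilon .$$
With (3) and $m=o(d^\ell)$, this proves (A).

By polarization, Condition 1 gives $\|\nabla^2f_\star(y)\|_{op}\le Cd^{-(\ell-1)/2}\|y\|^{\ell-2}$. The Gaussian Poincaré inequality then gives $\|\Sigma\|_{op}\le C/d$ and $\operatorname{Var}\|\nabla f_\star(x)\|^2\le C/d$. By hypercontractivity, w.o.p. $x$ satisfies
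$$\big|\|x\|-\sqrt d\big|\lesssim1,\qquad\|\nabla f_\star(x)\|^2=\ell+o(1),\qquad x^\top\Sigma x=\ell+o(1),\qquad\mathbb E_g\big(x^\top\nabla^2f_\star(g)x\big)^2\lesssim1.\tag{8}$$
For the last estimate, note that the Hessian is traceless, so the quantity has mean $2\ell(\ell-1)$ over $x$.

W.o.p., the increments of both $f_\star$ and $\bar f$ from $x$ to $x+rv$ equal $r\,v\cdot\nabla f_\star(x)+o(r)$, uniformly in $\|v\|\le1$. In particular $R_r(f_\star)=(\ell+o(1))r^2$.

Fix an $x$ with these properties. All estimates below are uniform over such $x$. Put $A_j(y)=(\nabla f_\star(g_j)\cdot y)1\{g_j\cdot y>0\}$, and let $Y(v)$ be the centered version of
$$\sqrt{\frac\pi{\ell m\tau}}\sum_j\big(A_j(x+rv)-A_j(x)\big).$$
Then
$$(f_{\rm GD}-\bar f)(x+rv)-(f_{\rm GD}-\bar f)(x)=\operatorname{sgn}(\lambda)\sqrt{2\bar\varepsilon\tau/\pi}\;Y(v)+\mathrm{Err}(v).\tag{9}$$
The error comes from the $a_j'$. By Lemma 3, $\mathbb E_{x,W}\sup_v\mathrm{Err}(v)^2\lesssim\bar\varepsilon\tau$, which is $o(\bar\varepsilon\tau d)$.

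### D.3 The covariance

**Lemma 5.** *There is an orthogonal projection $P$ of rank $O(\sqrt d)$ such that, uniformly over the unit ball,*
$$\mathbb E\big(Y(v)-Y(v')\big)^2=(1+o(1))\|v-v'\|+O(\|P(v-v')\|).$$

*Proof.* Put $y=x+rv$, $y'=x+rv'$, $e=v'-v$ and $a=\nabla f_\star(g)$. A single summand has increment
$$A(y)-A(y')=(a\cdot y)\big(1\{g\cdot y>0\}-1\{g\cdot y'>0\}\big)-r(a\cdot e)1\{g\cdot y'>0\}.$$
The last term has $L^2$ norm $O(\tau\|e\|)$, since $\|\Sigma\|_{op}\le C/d$. The mean of the increment is $(\bar f(y)-\bar f(y'))/c_0$, which is also $O(\tau\|e\|)$. Both are $o(\sqrt{\tau\|e\|})$, so it suffices to compute the second moment of the first term.

Let $\vartheta$ be the angle between $y$ and $y'$. Let $\hat y=y/\|y\|$ and $n$ form an orthonormal basis of a plane containing both vectors, and let $\Pi$ project onto this plane. The two indicators differ on an event $\Omega$ of probability $\vartheta/\pi$, which depends only on the direction of $\Pi g$.

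Put $Q_y(g)=(y\cdot\nabla f_\star(g))^2$. Then $\mathbb E[Q_y\mid\Pi g]-\mathbb EQ_y$ is a polynomial of bounded degree in two variables. It is therefore bounded by $C(1+\|\Pi g\|)^{2\ell}$ times its $L^2$ norm. Also, $\|\Pi g\|$ is independent of $\Omega$, and $\|Q_y-Q_x\|=O(d^{-1/2})$.

Set $\Gamma:=\mathbb E[\nabla Q_x\nabla Q_x^\top]$. The Poincaré inequality in the plane now gives
$$\mathbb E[Q_y1_\Omega]=\frac\vartheta\pi\Big(\ell+o(1)+O\big((\hat y^\top\Gamma\hat y+n^\top\Gamma n)^{1/2}\big)\Big).$$

We have $\operatorname{tr}\Gamma\le C$, because $Q_x$ is a polynomial of bounded degree and bounded norm. Next,
$$x\cdot\nabla Q_x(g)=2\,(x\cdot\nabla f_\star(g))\;x^\top\nabla^2f_\star(g)x .$$
So (8) and hypercontractivity give $x^\top\Gamma x\lesssim1$, and hence $\hat y^\top\Gamma\hat y=o(1)$.

Let $P$ project onto the span of $x$ and the eigenvectors of $\Gamma$ with eigenvalue at least $d^{-1/2}$. Its rank is $O(\sqrt d)$, and $n^\top\Gamma n\le d^{-1/2}+C\|Pn\|^2$.

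Finally, $\pm n\sin\vartheta=r(e-(\hat y\cdot e)\hat y)/\|y'\|$ and $|\hat y\cdot e|\le\|Pe\|+o(\|e\|)$. It follows that
$$\vartheta/\tau=(1+o(1))\|e\|+O(\|Pe\|),\qquad\vartheta\|Pn\|/\tau\le C\|Pe\|+o(\|e\|).$$
Substituting these estimates and multiplying by $\pi/(\ell\tau)$ proves the lemma. ∎

### D.4 Universality

**Lemma 6.** *For either sign, uniformly over deterministic $z\in\mathbb R^d$,*
$$\frac{\sup_{\|v\|\le1}(\pm Y(v)+z\cdot v)}{\sqrt d\;\mathcal E(\|z\|/\sqrt d)}\to1\qquad\text{in }L^2 .$$

*Proof.* It suffices to treat bounded $\|z\|/\sqrt d$. Indeed, the case $z=0$ shows that $\sup|Y|=O(\sqrt d)$ in $L^2$, and $\mathcal E(\mu)/\mu\to1$ as $\mu\to\infty$. The argument is the same for both signs.

*Step 1: discretization.* Let $T$ be a maximal $m^{-2}$-separated subset of the unit ball, so that $|T|\le(3m^2)^d$. For fixed $v\in T$, the probability that at least $4d$ neurons have $|w_j\cdot(x+rv)|\le2m^{-2}$ is at most $(C/m)^{4d}$. By a union bound, w.o.p. fewer than $4d$ neurons change state between any point of the ball and its nearest point of $T$.

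W.o.p. we also have $|x\cdot\nabla f_\star(g_j)|+\|\nabla f_\star(g_j)\|\le\Lambda$ for all $j$, where $\Lambda$ is a power of $L$. So restricting to $T$ changes the supremum by $\lesssim d/\sqrt{m\tau}\le d^{(1-c)/2}$.

Replace $A_j$ by zero when the bound by $\Lambda$ fails, and recenter. This has a negligible effect on the supremum and on the covariances. Since $T$ is separated, Lemma 5 still holds on $T$. We now have $Y=\sum_jY_j$ with iid centered summands satisfying
$$|Y_j(v)|\le U\lesssim(m\tau)^{-1/2},\qquad m\,\mathbb EY_j(v)^2\le C .$$

*Step 2: concentration.* The Efron–Stein inequality, followed by Chernoff's bound and a union bound, gives
$$\operatorname{Var}\max_T\big(Y(v)+z\cdot v\big)\le4\,\mathbb E\max_T\sum_jY_j(v)^2\le C(1+U^2\log|T|)=O(1).$$
So only the mean remains to be computed.

*Step 3: Gaussian replacement.* Put $\beta=L^2\sqrt d$ and
$$\Psi(y)=\beta^{-1}\log\sum_{v\in T}e^{\beta(y_v+z\cdot v)}.$$
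This differs from the maximum by at most $\beta^{-1}\log|T|=o(\sqrt d)$.

Replace the $Y_j$ one at a time by Gaussian vectors with the same covariance. Let $X$ be the summand being exchanged, and let $y$ be the sum of the others. Write $\langle\cdot\rangle$ for the Gibbs average on $T$ defined by $\Psi$ at $y$, whose weights are independent of $X$. By Jensen's inequality, for $0\le t\le1$,
$$|\partial_t^3\Psi(y+tX)|\le8\beta^2\,\frac{\langle|X|^3e^{\beta tX}\rangle}{\langle e^{\beta tX}\rangle}\le8\beta^2\,\langle|X|^3e^{\beta|X|}\rangle\,\langle e^{\beta|X|}\rangle .$$
Since $\beta U\to0$, the right side has expectation at most $C\beta^2U/m$, both for $Y_j$ and for its Gaussian replacement. The first two moments match, so the total error is at most $C\beta^2U=o(\sqrt d)$.

*Step 4: Gaussian comparison.* Let $\tilde Y$ be the resulting Gaussian field, and let $\mathsf B'$ be an independent copy of $\mathsf B$. By Lemma 5:

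- the increments of $\tilde Y(v)$ are dominated in $L^2$ by those of $(1+o(1))\mathsf B(v)+C\mathsf B'(Pv)$;
- the increments of $(1-o(1))\mathsf B(v)$ are dominated by those of $\tilde Y(v)+C\mathsf B'(Pv)$.

Dudley's bound gives $\mathbb E\sup|\mathsf B'(Pv)|=O(d^{1/4})$ and $\mathbb E\sup|\mathsf B|=O(\sqrt d)$. It also shows that passing from $T$ back to the ball costs $o(\sqrt d)$ for $\mathsf B$.

Apply the Sudakov–Fernique inequality in both directions, with the common mean $z\cdot v$. The claim follows from Lemma 4. The convergence there is locally uniform in $\mu$, because both sides are 1-Lipschitz in $\mu$. ∎

### D.5 End of the proof

Apply Lemma 6 with $z=0$ in (9). Integrate over $x$ and use Markov's inequality over $W$. This gives
$$R_r(f_{\rm GD}-\bar f)=(1+o_{\mathbb P}(1))\,\frac{2\bar\varepsilon\tau d}\pi\,\mathcal E(0)^2=\Big(\frac{3\sqrt6}\pi+o_{\mathbb P}(1)\Big)r\sqrt d\,\bar\varepsilon .$$
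By (3), $R_r(\bar f-f_\star)$ is of smaller order. This proves (B).

For (C), add the increment of $\bar f$ to (9), and apply Lemma 6 with $z=\pm r\nabla f_\star(x)/\sqrt{2\bar\varepsilon\tau/\pi}$. By (8),
$$\frac{\|z\|^2}d=(1+o(1))\mu^2,\qquad\mu^2:=\frac{\pi\ell r}{2\bar\varepsilon\sqrt d}.$$
Therefore
$$R_r(f_{\rm GD})=(1+o_{\mathbb P}(1))\,\frac{2\bar\varepsilon\tau d}{\pi}\,\mathcal E(\mu)^2=(1+o_{\mathbb P}(1))\,\ell r^2\,\frac{\mathcal E(\mu)^2}{\mu^2}.$$
Dividing by $R_r(f_\star)=(\ell+o(1))r^2$ and using (6) proves (C). ∎
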